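\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\tD}{\widetilde D}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\re}{Re}

\title{Which Measurements Can a Learned Diffusion Prior Invert?\\
A Simulation Criterion and a Measurement--Randomness Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training certifies a diffusion model only on inputs of the form signal plus white Gaussian noise. We determine which linear measurements allow signal recovery when nothing more is known about the model. First, a random operator permits recovery for all priors of metric entropy $k$ essentially if and only if its output can be used to imitate a Gaussian channel with signal-to-noise ratio of order $k$. Second, this criterion leads to a tight law. If a matrix with $k\le m\le 0.9d$ rows and $d$ columns is chosen from $e^B$ possibilities, then recovery with subexponentially many denoiser calls requires $mB\gtrsim kd$, even when the training loss is exponentially small. Explicit matrices with polynomial-time decoders attain this bound, up to logarithmic factors, for every $m$. In particular, no restricted isometry condition suffices for compressive recovery with learned scores. Third, we give a polynomial-time, noise-tolerant algorithm for every isotropic ensemble of rows or blocks. On incoherent priors its measurement count is optimal, up to logarithmic factors, for every equally weighted ensemble of polynomial size.
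\end{abstract}

\section{Introduction}

We study the recovery of a signal $\hat x\in\R^d$ from measurements
$$y=A\hat x,\qquad A\in\R^{m\times d},\quad m<d,$$
when $\hat x$ is drawn from a distribution $p$ that is known only through a pretrained diffusion model. Algorithms for this task alternate calls to the model's denoiser with corrections based on $y$ \cite{KS,DPS}.

Leong and Traonmilin \cite{LT} asked which operators permit recovery, how many observations are needed, and what role the noise schedule plays. They interpreted exact denoisers as approximate projections onto a model set. Under a restricted isometry condition, they proved convergence for uniform measures on convex sets and for low-rank Gaussian mixtures. General distributions, measurement noise, and mismatch between the learned and true priors were left open.

The mismatch problem changes the answer to the other questions. Training controls the average error of the denoiser at inputs $x+\sigma g$, with $x\sim p$ and $g$ standard Gaussian. This is enough to generate samples from essentially any $p$ \cite{Chen}. A reconstruction algorithm, however, presents the denoiser with back-projections and aliasing artifacts, on which the training loss says nothing. We show that \emph{a guarantee based on the training loss is possible only if the measurements can be turned into inputs that pass for training inputs, and that this is also sufficient}. We then compute what the conversion costs.

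\paragraph{Contributions.} Let $k$ be the logarithm of the covering number of the support of $p$.
\begin{itemize}
\item We characterize the random linear operators that permit recovery with learned priors (Theorem~\ref{th:equiv}). The criterion involves neither a prior nor a denoiser.
\item We prove that $m$ measurements chosen from $e^B$ possible designs must satisfy $mB\gtrsim kd$ (Theorem~\ref{th:lower}). The bound covers adaptive sensing and algorithms that differentiate the denoiser. It holds on priors that the exact denoiser recovers from $O(k)$ fixed measurements in a single call.
\item We attain this bound for every $m$ between $k$ and $d$, for all priors and in polynomial time (Theorem~\ref{th:upper}). The lower bound holds at loss $e^{-ck}$, while the algorithm tolerates loss $ck$.
\item For any isotropic ensemble, including redundant frames and overlapping blocks, we give a Kaczmarz-type algorithm with a geometric noise schedule and logarithmically many denoiser calls (Theorem~\ref{th:iso}). With blocks of $b$ rows it uses about $\sqrt{kdb}$ measurements on incoherent priors, which is optimal (Corollary~\ref{cor:dict}).
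\end{itemize}

\section{Background and Related Work}

\paragraph{Recovery with general priors.} Jalal et al.\ \cite{Jalal} showed that posterior sampling recovers the signal from $O(k)$ Gaussian measurements, and Adcock and Huang \cite{AH} treated more general operators. These results do not supply efficient algorithms. Gupta et al.\ \cite{Gupta} showed, assuming one-way functions, that posterior sampling can be intractable even when accurate scores are available. Their result is the closest precedent for our lower bound. It holds with white-box access and concerns a particular fixed operator. Ours is black-box, is unconditional, and applies to every family of operators of a given size.

\paragraph{Efficient algorithms with diffusion priors.} Besides \cite{LT}, Xun, Gupta and Price \cite{XGP} give guarantees for log-concave priors, and for locally log-concave priors with a warm start. They stress the need to evaluate scores near the training distribution. Lee, Xu and Chi \cite{LXC} prove polynomial-time recovery for Bernoulli--Gaussian priors with structured and even deterministic matrices. Their prior is specific and their score error is measured under measurement-dependent distributions, so there is no conflict with Theorem~\ref{th:lower}. Wolf et al.\ \cite{Wolf} obtain plug-and-play guarantees with a denoiser adapted to the operator. Here the denoiser is given and the prior is arbitrary.

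\paragraph{Reduction to Gaussian denoising.} The idea of making the denoiser's input Gaussian comes from approximate message passing \cite{DJM,MMB}, where it is justified asymptotically for Gaussian matrices and Lipschitz denoisers \cite{BMN}. Our criterion is a list version of the comparison of experiments of Blackwell and Le Cam \cite{Blackwell,LeCam}, and its necessity follows the pattern of their minimax argument. Our simulators are related to rejection kernels \cite{BBH} and to samplers driven by subsampled jump rates \cite{ZigZag}.

\paragraph{Randomness in compressed sensing.} For $s$-sparse vectors, restricted isometries with the optimal number of rows need only $s\,\mathrm{polylog}(d)$ random bits \cite{Rao}, and one good matrix serves for all signals. Theorem~\ref{th:lower} shows that neither fact carries over to black-box learned priors.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $|X|_L=(\E\|X\|^L)^{1/L}$ for moments. The letter $g$ denotes a standard Gaussian vector. Constants $c,c_1,C,C_1$ are positive and absolute, and $a\lesssim b$ means $a\le Cb$. The notation $\tO$ hides powers of $\log(dR/(\epsilon\delta))$, where $R$ and $\epsilon$ are defined below and $\delta\in(0,1/2]$ is a failure probability. Subspaces are identified with their orthogonal projectors.

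\section{Problem Setup}

A prior $p$ has \emph{entropy $k\ge1$ at resolution $\epsilon$} if its support is covered by at most $e^k$ balls of radius $\epsilon$. It has \emph{radius $R$} if $\|x\|\le R$ on its support. We always take $R\ge2\epsilon$. For example, a prior of radius $R$ on a union of $J$ subspaces of dimension $s$ has entropy $\log J+s\log(3R/\epsilon)$.

The exact denoiser is $D_\sigma(z)=\E[x\mid x+\sigma g=z]$ for $x\sim p$. A \emph{learned denoiser} is any jointly Borel family of maps $\tD_\sigma:\R^d\to\R^d$. Its \emph{loss} is
$$\Loss=\int_0^\infty \ell(\sigma)\,\frac{d\sigma}{\sigma},\qquad
\ell(\sigma)=\sigma^{-2}\,\E\|\tD_\sigma(x+\sigma g)-D_\sigma(x+\sigma g)\|^2 .$$
By Tweedie's formula, this is the excess score-matching loss with likelihood weighting \cite{Song}. No regularity of $\tD$ is assumed.

An algorithm receives $(A,A\hat x)$, where $\hat x\sim p$ and the random matrix $A$ is independent of $\hat x$. It knows $k,\epsilon,R$, and it accesses $p$ only through calls $(\sigma,z)\mapsto\tD_\sigma(z)$. In our lower bounds, a call may also return all derivatives in $z$ that exist, and computation is free. Running times count real arithmetic operations and draws from explicit one-dimensional laws. Measurement noise is added in Section~\ref{sec:iso}.

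\section{Theoretical Framework}

Given an estimate $x_{n-1}$, we can compute measurements of the normalized residual $\theta=(\hat x-x_{n-1})/\sigma_n$. Suppose they can be turned into a sample $Z_n\sim\N(\theta,I)$. Then $x_{n-1}+\sigma_nZ_n$ has the law of $\hat x+\sigma_ng$, and the iteration
\begin{equation}\label{eq:iter}
x_0=0,\qquad x_n=\tD_{\sigma_n}(x_{n-1}+\sigma_nZ_n)
\end{equation}
calls the denoiser only on its training distribution. The error of $x_n$ is $O(\sqrt k\,\sigma_n)$. After halving the noise level, the next residual therefore still satisfies $\|\theta\|^2\lesssim k$.

We use the schedule
\begin{equation}\label{eq:sched}
\sigma_n=2^{\,T-n+\upsilon}\,\epsilon/\sqrt{k'},\qquad 1\le n\le T,
\end{equation}
where $\upsilon$ is uniform on $[0,1]$ and $k'$ is $k$ plus a logarithmic term. The random shift gives
\begin{equation}\label{eq:shift}
\E\sum_{n=1}^T\ell(\sigma_n)\le\Loss/\log2\le1.5\,\Loss .
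\end{equation}

\subsection{Preliminaries}

Sampling from $\N(\theta,I)$ is more than recovery needs. It is enough to produce a short list that hits any fixed set of large Gaussian measure.

\begin{defn}[Simulation]\label{def:sim}
A random matrix $A$ is \emph{$(K,Q,\gamma)$-simulating} if some randomized rule maps $(A,A\theta)$ to a list of $Q$ points of $\R^d$ with the following property. For every $\theta$ with $\|\theta\|^2\le K$ and every Borel set $G$ with $\N(\theta,I)(G)>1-\gamma$, the list meets $G$ with probability at least $1/2$ over $A$ and the rule.
\end{defn}

For instance, a rule whose single output is within total variation $1/4$ of $\N(\theta,I)$ shows that $A$ is $(K,1,1/4)$-simulating. To choose among candidates we need one more property.

\begin{defn}[Norm estimation]
A random matrix $A$ \emph{estimates norms} if some function of $(A,Au)$ lies in $[\|u\|/2,2\|u\|]$ with probability at least $2/3$, for every fixed $u$.
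\end{defn}

This property is mild. By Chebyshev's inequality, it can be ensured by appending twelve independent rows of $4$-wise independent signs \cite{AMS}, at a cost of $O(\log d)$ random bits.

\subsection{General results}\label{sec:general}

\begin{thm}[Recovery is equivalent to simulation]\label{th:equiv}
Let $A$ be any random matrix with $d$ columns.

(a) Let $T=\lceil\log_2(R/\epsilon)\rceil$. Suppose that $A$ estimates norms and is $(K,Q,\gamma)$-simulating, with $K\ge C(k+\log(T/(\gamma\delta)))$. Then there is an algorithm using $O(T\log(TQ/\delta))$ independent copies of $A$ and $O(TQ\log(T/\delta))$ denoiser calls with the following guarantee. For every prior of entropy $k$ at resolution $\epsilon$ and radius $R$, and every learned denoiser, its error is at most $C\epsilon$ with probability at least
$$1-\delta-\frac{2\Loss}{\gamma k}.$$
It runs in polynomial time if the simulation and norm estimation rules do.

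(b) Let $k\ge C$ and $e^{-k/20}\le\lambda\le1$. Suppose that an algorithm using $A$ and $Q$ calls has error at most $1/10$ with probability at least $2/3$ whenever $p$ has radius $\sqrt k$, $p$ is supported on at most $e^k$ points, and $\Loss\le\lambda$. Then $A$ is
$$\Big(\frac k{10},\ 5Q+5,\ \Big(\frac{\lambda}{20kd}\Big)^2\Big)\text{-simulating.}$$
\end{thm}

The priors in (b) have entropy $k$ at every resolution. Hence, for $k\ge C\log d$ and operators that estimate norms, recovery with polynomially many calls at inverse-polynomial loss is equivalent to simulation with polynomial $Q$ and $1/\gamma$. The equivalence loses a constant factor in $k$ and logarithmic factors in the number of measurements. Up to these losses, every black-box algorithm can be replaced by a list version of \eqref{eq:iter}.

\paragraph{Proof sketch.} Part (a) is the induction described above. For (b), take a distribution on pairs $(\theta,G)$ and draw exponentially many independent samples to form a prior. At high noise, its denoiser is close to one that does not depend on the samples. At low noise, we let an atom influence the output only when the input, after further noising, is likely to fall in that atom's set $G$. These changes cost almost no loss, and they force a successful algorithm to find a point of $G$. A minimax theorem then gives one rule that works for all pairs.

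\subsection{Application to operators with limited randomness}\label{sec:law}

Let $\mathcal F$ be a family of at most $e^B$ subspaces, each of dimension at most $m$. An algorithm \emph{measures within $\mathcal F$} if, in every run, all of its measurement vectors lie in a single member of $\mathcal F$. The vectors may depend on earlier measurements and denoiser outputs. This includes any $m$-row matrix generated from $B$ random bits. The decoder's own randomness is unrestricted.

\begin{thm}[Lower bound]\label{th:lower}
Let $C\log d\le k\le m\le0.9d$, let $r=\sqrt k/3$, and suppose that
$$mB\le c\,kd .$$
There is a random pair $(p,\tD)$ with the following properties. The prior $p$ is uniform on at most $e^k$ points with squared norms in $[0.99r^2,1.01r^2]$. With probability at least $1-e^{-ck}$, the loss is at most $e^{-ck}$. Every algorithm that measures within $\mathcal F$ and makes at most $e^{ck}$ calls has error greater than $r/4$ with probability at least $1-e^{-ck}$, over the pair, the signal and the algorithm.
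\end{thm}

The value of $r$ is only a normalization, since the loss is invariant under rescaling. Taking $B=0$ rules out every fixed matrix with at most $0.9d$ rows. The next result shows that the failure is due entirely to the exponentially small loss.

\begin{prop}\label{prop:benign}
Let $p$ be as in Theorem~\ref{th:lower}, with $k\le cd$. Let $A$ be a fixed matrix with $m\ge Ck$ orthonormal rows. With probability at least $1-e^{-k}$:
\begin{itemize}
\item[(i)] the exact denoiser satisfies $D_\sigma(\frac dmA^Ty)\to\hat x$ as $\sigma\to0$;
\item[(ii)] if $m=\lfloor0.9d\rfloor$, then $\|(I-A^TA)u\|\le0.4\|u\|$ for every difference $u$ of two atoms.
\end{itemize}
\end{prop}

Metric projections have restricted Lipschitz constant at most $2$, so (ii) implies the restricted isometry hypothesis of \cite[Theorem 1]{LT}. That theorem also assumes that the denoiser is accurate along the iterates. This assumption therefore cannot be replaced by a bound on the training loss, even if the algorithm is changed.

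\begin{thm}[Matching upper bound]\label{th:upper}
For every $1\le k\le M\le d$ there is an explicit random matrix with $m$ rows and at most $e^B$ possible values, where
$$m=\tO(M),\qquad B=\tO(kd/M),$$
and a polynomial-time algorithm making $\tO(1)$ denoiser calls, with the following guarantee. For every prior of entropy $k$ at resolution $\epsilon$ and radius $R$, and every learned denoiser, the error is at most $C\epsilon$ with probability at least $1-\delta-8\Loss/k$.
\end{thm}

\paragraph{Proof sketch.} For the lower bound, a genuine input $x+g$ correlates with the part of $x$ outside each subspace of $\mathcal F$ that is not unusually aligned with $x$. When $mB\ll kd$, this holds for all such subspaces at once. No algorithm can produce this correlation for the subspace it actually measured.

For the upper bound, we spread the residual over blocks of $h$ coordinates and measure about $\sqrt{kd/h}$ random blocks. Each of them can be measured completely, which costs $h$ rows and no further randomness. It can instead be measured with two random rows, which costs about $h$ bits. In both cases the product of the two total costs is about $kd$. The main step is that two rows per block suffice to simulate the Gaussian channel (Lemma~\ref{lem:phase}).

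\subsection{Application to isotropic ensembles}\label{sec:iso}

In practice the instrument dictates the measurements. An \emph{isotropic ensemble} is a random pair $(U,\omega)$, where $U\in\R^{b\times d}$ has orthonormal rows, $0<\omega\le\bar\omega$, and
$$\E W=I,\qquad W:=\omega U^TU .$$
We observe independent blocks $y_i=U_i\hat x+\nu\xi_i$, with $\xi_i\sim\N(0,I_b)$ and known $\nu\ge0$. Any bounded nonzero random row $a$ with $\E aa^T=I$, as in \cite{CP}, gives an example with $U=a^T/\|a\|$ and $\omega=\|a\|^2$. So do random lines of a Fourier grid and random cyclic image patches.

\paragraph{Challenge.} Different blocks may overlap and need not be orthogonal, so the Gaussian channel cannot be simulated one block at a time. We instead move a single vector along the path $\N(t\theta,I)$, $0\le t\le1$.

Suppose that each block gives $s=U\theta+\tau\xi$, with $\tau\le1/2$. Start from $Z\sim\N(0,I)$. At each point $t$ of a Poisson process of rate $\Lambda$ on $[0,1]$, take a fresh block, draw independent $\xi',\zeta\sim\N(0,I_b)$, and set
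$$s^\pm=s\pm\tau\xi',\qquad \kappa=\sqrt{1-2t^2\tau^2},\qquad H=\omega\langle s^-,\zeta\rangle/\kappa .$$
Draw a sign $\varsigma$ with mean $[H]_\Lambda/\Lambda$, where $[\cdot]_\Lambda$ clips to $[-\Lambda,\Lambda]$, and update
\begin{equation}\label{eq:kacz}
Z\leftarrow(I-U^TU)Z+U^T(ts^++\kappa\varsigma\zeta).
\end{equation}
This is a randomized Kaczmarz step \cite{SV} with added noise whose sign is biased. The split into $s^\pm$ is Gaussian data fission \cite{Fission}. In round $n$ of \eqref{eq:iter}, we obtain $Z_n$ by running this process with $s=(y_i-U_ix_{n-1})/\sigma_n$ and $\tau=\nu/\sigma_n$, allowing at most $2\Lambda$ updates.

Structured measurements require an incoherence condition. Call $x,x'$ \emph{replicas} at level $\sigma$ if they are conditionally independent draws from the posterior given $z\sim p*\N(0,\sigma^2I)$.

\begin{defn}[Coherence]
Fix $L\ge2$. The prior has \emph{coherence} $\Gamma\ge1$ if replicas at every level satisfy $|W(x-x')|_L\le\Gamma|x-x'|_{2L}$, with $W$ independent of them.
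\end{defn}

The condition holds if $\|Wu\|\le\Gamma\|u\|$ on all secants of the support. By Khintchine's inequality, it also holds if $p$ is invariant under sign changes in an orthonormal basis $(\psi_j)$ and $\sqrt L\,\|W\psi_j\|\le\Gamma$ for all $j$. When $\omega=d/b$ we have $\E\|Wu\|^2=(d/b)\|u\|^2$, so the incoherent case is $\Gamma=\tO(\sqrt{d/b})$.

\begin{thm}[Every isotropic ensemble]\label{th:iso}
Let $p$ have entropy $k$ at resolution $\epsilon$, radius $R$, and coherence $\Gamma$. Set $k'=k+L$ and $T=\lceil\log_2(\bar\omega R/\epsilon)\rceil$. Suppose that $\nu\le\epsilon/(2\sqrt{k'})$ and
$$\Lambda\ge CL\sqrt{k'}\,\big(\Gamma+\bar\omega\sqrt b\,\nu/\epsilon\big).$$
Then the algorithm \eqref{eq:iter}, \eqref{eq:sched}, \eqref{eq:kacz} uses $T$ denoiser calls and at most $2T\Lambda$ blocks, and $\|x_T-\hat x\|\le C\epsilon$ with probability at least $1-T\Lambda e^{-L}-4\sqrt{T\Loss}$.
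\end{thm}

\begin{cor}\label{cor:dict}
Consider an isotropic ensemble with $\omega=d/b$ and $J\ge2$ possible blocks. Let $\nu=0$, $C\log d\le k\le cd$, and $L=C\log(dR/(\epsilon\delta))$. For priors of entropy $k$ and coherence $C\sqrt{Ld/b}$, and loss at most $\delta^2/T$, recovery with probability $1-O(\delta)$ is possible in polynomial time from
$$m=\tO(\sqrt{kdb})$$
scalar measurements. If $k\le m\le\min\{0.9d,\,c\sqrt{kdb/\log J}\}$, then every algorithm with at most $e^{ck}$ calls fails on some prior with this entropy and coherence, and some denoiser with loss at most $e^{-ck}$. This holds even if it chooses its blocks adaptively.
\end{cor}

\section{Discussion}

With exact scores, recovery is governed by the action of one matrix on the model set. With scores certified only by their training loss, it is governed by the ability of the matrix distribution to imitate white noise. Measurements and randomness can be exchanged along the curve $mB\approx kd$. For isotropic dictionaries of polynomial size and incoherent priors, the cost depends only on the block size.

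These results have limits. Theorem~\ref{th:equiv} characterizes the number of denoiser calls, and the rule it extracts need not be efficient. The lower bounds are worst-case and use denoisers of exponential size. Some restriction of this kind is to be expected: for efficiently samplable priors and efficiently computable denoisers, a pseudorandom generator could supply the bits in Theorem~\ref{th:upper}. Thus we do not predict that practical networks fail on fixed operators. We show that an explanation of their success must use more than the training loss, the entropy of the data and restricted isometry. Identifying that additional property, removing the logarithmic factors, and finding the optimal dependence on measurement noise remain open.

\appendix

\section{Proofs for Section \ref{sec:general}}

\subsection{Simulation implies recovery}

\begin{lem}\label{lem:den}
Let $p$ have entropy $k$ at resolution $\epsilon$. For replicas $x,x'$ at level $\sigma$, their common observation $z$, and any $L\ge2$,
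$$|x-D_\sigma(z)|_L\le|x-x'|_L\le4\epsilon+C\sigma\sqrt{k+L}.$$
\end{lem}

\begin{proof}
The first inequality is Jensen's, since $x-D_\sigma(z)=\E[x-x'\mid x,z]$.

Both $g=(z-x)/\sigma$ and $g'=(z-x')/\sigma$ are standard Gaussian. Let $\Phi(g)=\max_u|\langle u,g\rangle|$, where $u$ ranges over the at most $e^{2k}$ normalized differences of centers of the cover. The Gaussian maximal inequality and concentration give $|\Phi(g)|_L\lesssim\sqrt{k+L}$.

Let $v,v'$ be centers within $\epsilon$ of $x,x'$. If $v=v'$, then $\|x-x'\|\le2\epsilon$. Otherwise, with $u=(v-v')/\|v-v'\|$,
$$\|x-x'\|\le\langle u,v-v'\rangle+2\epsilon\le\langle u,x-x'\rangle+4\epsilon\le\sigma\big(\Phi(g)+\Phi(g')\big)+4\epsilon .$$
Taking moments proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:equiv}(a)]
Use \eqref{eq:sched} with $k'=k+\log(3T/(\gamma\delta))$, and define
$$G_n=\{z:\|\tD_{\sigma_n}(z)-\hat x\|\le C_1\sqrt{k'}\sigma_n\}.$$
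For large $C_1$, Lemma~\ref{lem:den} with $L=k'$ and Markov's inequality give
$$\Pr(\hat x+\sigma_ng\notin G_n\mid\upsilon)\le e^{-k'}+\ell(\sigma_n)/k .$$
Apply Markov's inequality again, now over $(\hat x,\upsilon)$, and use \eqref{eq:shift}. Except with probability $\delta/3+2\Loss/(\gamma k)$, we have $\N(\hat x,\sigma_n^2I)(G_n)>1-\gamma$ for all $n$. Fix such $\hat x$ and $\upsilon$.

We maintain the bound $\|x_{n-1}-\hat x\|\le8C_1\sqrt{k'}\sigma_n$. It holds for $x_0=0$, because $R\le2^T\epsilon\le2\sqrt{k'}\sigma_1$. It implies that $\theta=(\hat x-x_{n-1})/\sigma_n$ satisfies $\|\theta\|^2\le K$.

In round $n$, apply the simulation rule to $\theta$ with $\lceil\log_2(3T/\delta)\rceil$ fresh copies of $A$. For each listed point $Z$, form the candidate $\tD_{\sigma_n}(x_{n-1}+\sigma_nZ)$. Definition~\ref{def:sim}, applied to the set $(G_n-x_{n-1})/\sigma_n$, shows that some candidate has error at most $C_1\sqrt{k'}\sigma_n$, except with probability $\delta/(3T)$.

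Next, estimate the error of every candidate by the median of its norm estimates over $O(\log(TQ/\delta))$ further copies of $A$. By Hoeffding's inequality, all medians are within a factor $2$ of the true errors, except with probability $\delta/(3T)$. Let $x_n$ be the candidate with the smallest estimate. Then $\|x_n-\hat x\|\le4C_1\sqrt{k'}\sigma_n$, which is the bound required for the next round. At $n=T$, the error is at most $8C_1\epsilon$.
\end{proof}

\subsection{Recovery implies simulation}

The following lemma underlies both Theorem~\ref{th:equiv}(b) and Theorem~\ref{th:lower}.

\begin{lem}[Hiding an atom]\label{lem:hide}
Let $K\ge1$ and $\gamma\le1/10$. Let $(x,G)$ be a jointly measurable random point and set such that $\|x\|^2\le K$ and $\N(x,I)(G)\ge1-\gamma$ almost surely. There is a random pair $(p,\tD)$, with $p$ uniform on $N=\lceil e^{8K}\rceil$ independent copies of $x$, such that:
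\begin{itemize}
\item[(i)] With probability at least $1-e^{-K}$, we have $\Loss\le40Kd\sqrt\gamma+2Ke^{-K}$.
\item[(ii)] Suppose an algorithm with $Q$ calls has error at most $\varrho$ with probability $\alpha$, averaged over the pair. Then a procedure with the same measurement access to $x$, and no denoiser, outputs a point $x^\circ$ and a list of $5Q$ points such that
$$\Pr\big(\|x^\circ-x\|\le\varrho\ \text{ or the list meets }G\big)\ge\tfrac{31}{32}\alpha .$$
\end{itemize}
\end{lem}

\begin{proof}
\textbf{Step 1: Construction.} Let $(v_j,G_j)_{j\le N}$ be independent copies of $(x,G)$. Let $\mu$ be the law of $x$ and $D^\mu_\sigma$ its exact denoiser. For $\sigma\ge1$, set $\tD_\sigma=D_\sigma^\mu$. For $\sigma<1$, call $j$ \emph{visible} at $(\sigma,z)$ if
$$\N(z,(1-\sigma^2)I)(G_j)\ge1/2 .$$
Let $\tD_\sigma(z)$ be the average of the visible $v_j$ with weights proportional to $e^{-\|z-v_j\|^2/(2\sigma^2)}$. If no index is visible, set it to $0$.

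\textbf{Step 2: Loss at high noise.} Let $\sigma\ge1$ and let $\phi$ be the density of $\N(0,\sigma^2I)$. Put $\mu_\sigma=\mu*\phi$, $p_\sigma=p*\phi$, and
$$w_j(z)=\frac{\phi(z-v_j)}{\mu_\sigma(z)},\qquad S(z)=\frac1N\sum_jw_j(z)\big(v_j-D^\mu_\sigma(z)\big).$$
Then $p_\sigma\,(D_\sigma-D^\mu_\sigma)=\mu_\sigma S$. For fixed $z$, the terms of $S(z)$ are independent and centered. Convexity of $t\mapsto1/t$ gives
$$\E\int w_1^2\,\mu_\sigma\le\E\int\frac{\phi(z-v_1)^2}{\phi(z-v_2)}\,dz=\E e^{\|v_1-v_2\|^2/\sigma^2}\le e^{4K}.$$
Hence $\E\int\|S\|^2\mu_\sigma\le4Ke^{4K}/N$. Since $\|D_\sigma-D_\sigma^\mu\|\le2\sqrt K$, we obtain
$$\E\int\|D_\sigma-D^\mu_\sigma\|^2p_\sigma\le2\sqrt K\;\E\int\|S\|\,\mu_\sigma\le4Ke^{-2K}.$$
Integrate against $\sigma^{-3}d\sigma$ and apply Markov's inequality. With probability at least $1-e^{-K}$, the levels $\sigma\ge1$ contribute at most $2Ke^{-K}$ to the loss.

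\textbf{Step 3: Loss at low noise.} Fix the atoms, let $\sigma<1$, and let $z=v_j+\sigma g$. The average of $\N(z,(1-\sigma^2)I)$ over $g$ is $\N(v_j,I)$. By Markov's inequality, $j$ is invisible with probability at most $2\gamma$.

If $d\sigma^2\le1/4$ and $\|z-v_j\|\le1/2$, Pinsker's inequality bounds the total variation between these two Gaussians by
$$\tfrac12\big(\|z-v_j\|^2+d\sigma^4\big)^{1/2}<0.4,$$
so $j$ is visible. The probability of invisibility is therefore also at most $16\sigma^4\E\|g\|^4\le48d^2\sigma^4$. This bound is trivially true when $d\sigma^2>1/4$.

Let $\pi(z)$ be the posterior mass of the invisible atoms. Then $\|\tD_\sigma(z)-D_\sigma(z)\|\le2\sqrt K\,\pi(z)$, and $\E\pi(z)$ is the probability that the true atom is invisible. The levels $\sigma<1$ thus contribute at most
$$4K\int_0^\infty\min\{2\gamma,48d^2\sigma^4\}\,\frac{d\sigma}{\sigma^3}=4Kd\sqrt{96\gamma}\le40Kd\sqrt\gamma .$$
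This proves (i).

\textbf{Step 4: Removing the true atom.} By symmetry, assume that $\hat x=v_1$ and $(v_1,G_1)=(x,G)$. The procedure draws the other $N-1$ pairs itself. It runs the algorithm with the denoiser built from those pairs alone, and lets $x^\circ$ be the output. For each call $(\sigma,z)$ with $\sigma<1$, it lists five independent samples from $\N(z,(1-\sigma^2)I)$. The list is padded arbitrarily.

Where atom $1$ is invisible, the two denoisers agree. For each $\sigma<1$ this is an open set of $z$, so their derivatives agree as well. If atom $1$ is never visible in the procedure's run, that run coincides with the real one. Otherwise the list meets $G$ with conditional probability at least $1-2^{-5}$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:equiv}(b)]
Let $\gamma=(\lambda/(20kd))^2$ and $\eta=\gamma/(5\sqrt d)$. Call $(\theta,G)$ a \emph{test} if $\|\theta\|^2\le k/10$, $G$ is compact, and $\N(\theta,I)(G)>1-\gamma$. By inner regularity, it suffices to find one rule that passes every test with probability at least $1/2$. The rule first adds $\eta Ag$ to its input, and so works with $Y=(A,A(\theta+\eta g))$.

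\textbf{Step 1: Finite mixtures of tests.} Draw $(\theta,G)$ from a finitely supported distribution on tests. Put $x=\theta+\eta g$, conditioned on the event $\|g\|\le5\sqrt d$, which has probability at least $0.96$. Then $\|x-\theta\|\le\gamma$. Consequently $\|x\|^2\le k/9$ and $\N(x,I)(G)\ge1-2\gamma$.

Apply Lemma~\ref{lem:hide} with $K=k/9$. The prior has at most $e^k$ atoms. With probability at least $1-e^{-k/9}$, the loss is at most
$$\tfrac{40}9kd\sqrt{2\gamma}+\tfrac29ke^{-k/9}\le\lambda .$$
So (ii) applies with $\varrho=1/10$ and $\alpha\ge\frac23(1-e^{-k/9})$. Add five samples from $\N(x^\circ,I)$ to the list. If $\|x^\circ-x\|\le1/10$, each lies in $G$ with probability at least $1/2$. After removing the conditioning, we have a rule based on $Y$ whose list meets $G$ with probability at least $0.96\,(31/32)^2\alpha>1/2$.

\textbf{Step 2: One rule for all tests.} The law $\Pi_\theta$ of $Y$ has a density $f_\theta$ with respect to $\Pi_0$, because $\N(\theta,\eta^2I)\ll\N(0,\eta^2I)$. Let $\mathcal Z=(\R^d\cup\{\infty\})^{5Q+5}$, a compact metrizable space. The Markov kernels from $Y$ to $\mathcal Z$, modulo $\Pi_0$-null sets, form a convex weak-$*$ compact subset of the dual of $L^1(\Pi_0;C(\mathcal Z))$ \cite{Valadier}.

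A kernel $\mathsf S$ passes the test $(\theta,G)$ with probability
$$\int f_\theta(y)\,\mathsf S(y,\{\text{lists meeting }G\})\,\Pi_0(dy).$$
This is affine in $\mathsf S$. It is upper semicontinuous because the indicator of a closed set is a decreasing limit of continuous functions.

The minimax theorem \cite{Fan} states that $\max\inf=\inf\max$ for a function on a product of convex sets that is affine in each variable, provided the maximizing set is compact and the function is upper semicontinuous in that variable. Apply it to kernels and finite mixtures of tests. By Step 1, a single kernel passes every test with probability at least $1/2$. Replacing the point $\infty$ by $0$ gives the required rule.
\end{proof}

\section{Proofs for Section \ref{sec:law}}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $x\sim\N(0,r^2I/d)$, conditioned on $0.99\le\|x\|^2/r^2\le1.01$. Put $\beta=\min\{0.92,5m/d\}$. Let $G=G(x)$ be the set of $z$ satisfying
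\begin{gather*}
\|z\|\le3\sqrt d,\qquad\langle z,x\rangle\ge0.98r^2,\\
\langle z,Px\rangle\le0.94r^2\quad\text{for all }P\in\mathcal F\text{ with }\|Px\|^2\le\beta r^2 .
\end{gather*}

\textbf{Step 1: Genuine inputs lie in $G$.} Fix $x$ and let $z=x+g$. The first two conditions fail with probability at most $e^{-d/2}+e^{-c_1k}$. For the third to fail, some $P$ with $\|Px\|^2\le\beta r^2$ must satisfy $\langle g,Px\rangle>0.02r^2$. This has probability at most
$$\exp\big(B-2\cdot10^{-4}\,r^2/\beta\big).$$
We have $r^2/\beta\ge\max\{k/9,\,kd/(45m)\}$ and $B\le ckd/m$. For small $c$, the probability is therefore at most $e^{-c_1k}$. Lemma~\ref{lem:hide} applies with $K=1.01r^2$ and $\gamma=3e^{-c_1k}$. It gives at most $e^k$ atoms and, since $k\ge C\log d$, the claimed loss bound.

\textbf{Step 2: Measurements alone do not locate $G$.} Consider the procedure of Lemma~\ref{lem:hide}(ii). At a cost of $2e^{-c_1d}$ in probability, take $x$ to be an unconditioned Gaussian. At the end of the run, let $P$ be the first member of $\mathcal F$ containing all the measurement vectors, and reveal further measurements until they span $P$.

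Orthonormalize the measurement vectors in the order they were chosen. Each direction is determined by the past, so the successive coefficients of $x$ are independent $\N(0,r^2/d)$ variables. It follows that $d\|Px\|^2/r^2$ is stochastically dominated by $\chi^2_m$. Moreover, given the whole transcript,
$$(I-P)x\sim\N\big(0,r^2(I-P)/d\big).$$

The first fact gives $\|Px\|^2\le\beta r^2$, except with probability $e^{-m}+e^{-c_1d}$. On this event, every $z\in G$ satisfies $\|z\|\le3\sqrt d$ and $\langle z,(I-P)x\rangle\ge0.04r^2$. For a listed point of norm at most $3\sqrt d$, this inner product is conditionally a centered Gaussian with variance at most $9r^2$. It exceeds $0.04r^2$ with probability at most $e^{-c_1k}$.

Finally, Anderson's inequality gives
$$\Pr(\|x^\circ-x\|\le r/4)\le\Pr\big(\chi^2_{\lceil d/10\rceil}\le d/16\big)\le e^{-c_1d}.$$
Altogether $\frac{31}{32}\alpha\le(5Q+5)e^{-c_1k}$. For $Q\le e^{ck}$ and small $c$, this gives $\alpha\le e^{-ck}$.
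\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:benign}]
The atoms can be coupled to equal independent $\N(0,r^2I/d)$ vectors, except with probability $2e^{k-c_1d}$.

For (i), let $z=\frac dmA^TA\hat x$. Except with probability $2e^{-c_1m}$, we have $\langle z,\hat x\rangle\in[0.9r^2,1.1r^2]$, and hence $\|z\|^2\le1.1r^2d/m$. For every other atom $v$, the product $\langle z,v\rangle$ is then Gaussian with variance at most $1.1r^4/m$. All these products are at most $r^2/2$, except with probability $e^{k-m/9}$. In that case $\hat x$ is the unique atom nearest to $z$, so $D_\sigma(z)\to\hat x$.

For (ii), each of the at most $e^{2k}$ differences $u$ is an isotropic Gaussian. The ratio $\|(I-A^TA)u\|^2/\|u\|^2$ has mean $1-m/d$, and it exceeds $0.16$ with probability at most $2e^{-c_1d}$. A union bound finishes the proof.
\end{proof}

\subsection{The upper bound}

Let $0<q\le1$, $L\ge4$ and $\sqrt h\le e^{L}$. Let $a\in\mathbb C^h$ have independent standard Gaussian real and imaginary parts. Obtain $\bar a$ by clipping each of its $2h$ real coordinates to $[-L,L]$ and rounding to the nearest multiple of $e^{-L}$. Define
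$$f(s)=1+q^{-1}\re(e^s-1),\qquad s\in\mathbb C .$$
If $|s|\le q/2$, then $|e^s-1|\le q$ and so $f(s)\ge0$. For such $s$, the mean value property shows that $f(e^{i\varphi}s)/(2\pi)$ is a probability density in $\varphi\in[0,2\pi)$.

Consider the following rule for an unknown $\vartheta\in\R^h$. With probability $1-q$, the block is \emph{inactive} and the decoder outputs a standard Gaussian vector. With probability $q$, it is \emph{active}. The decoder then receives $\bar a$ and $\bar s=\bar a^T\vartheta$, which amounts to two real measurements, and proceeds as follows.
\begin{enumerate}
\item If $|\bar s|>q/2$, reset $\bar s$ to $0$.
\item Draw $a$ from its conditional law given $\bar a$, and draw $\varphi$ with density $f(e^{i\varphi}\bar s)/(2\pi)$.
\item Output $\re(e^{i\varphi}a)$.
\end{enumerate}

\begin{lem}[Phase rotation]\label{lem:phase}
If $\|\vartheta\|\le q/(8\sqrt L)$, the output is within total variation $C\sqrt h\,e^{-L}$ of $\N(\vartheta,I_h)$.
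\end{lem}

\begin{proof}
Let $\psi$ be measurable with $|\psi|\le1$. With $\varphi$ now uniform and independent of $a$, the expectation of $\psi$ at the output is
$$(1-q)\,\E\psi(\re a)+q\,\E\big[f(e^{i\varphi}\bar s)\,\psi(\re(e^{i\varphi}a))\big].$$
First replace $\bar s$ by $s=a^T\vartheta$. Since $e^{i\varphi}a$ has the law of $a$, the expression becomes $\E[\re(e^s)\,\psi(\re a)]$. Integrating out the imaginary part of $a$ gives
$$\E\big[e^{\langle g,\vartheta\rangle-\|\vartheta\|^2/2}\psi(g)\big]=\E\psi(g+\vartheta).$$

The replacement changes the expression by at most $\E\Delta$, where $\Delta=|\exp(e^{i\varphi}s)-\exp(e^{i\varphi}\bar s)|$. Suppose that no coordinate is clipped and $|s|\le q/4$. The rounding error in $s$ is then at most $\sqrt h\,e^{-L}\|\vartheta\|\le q/4$. No reset occurs, and $\Delta\le2\sqrt h\,e^{-L}$. The complementary event has probability at most
$$4he^{-L^2/2}+\exp\big(-q^2/(32\|\vartheta\|^2)\big)\le5he^{-2L}.$$
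Since $\Delta\le e^{|s|}+2$ has a bounded second moment, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $T=\lceil\log_2(R/\epsilon)\rceil$ and $K=C(k+\log(4T/\delta))=\tO(k)$. Let $L$ be the least even integer above $C\log(2d)$. If $d<1024L^2K$, take $A=I$. Otherwise, replace $M$ by $\max\{M,K\}$ and fix an integer $1\le h\le d/(1024L^2K)$. We construct $(K,1,1/4)$-simulating matrices.

\textbf{Step 1: Spreading the residual.} We use a randomized transform as in \cite{AC}. Let $V$ be the discrete Hartley matrix, which is orthogonal with entries at most $\sqrt{2/d}$ in magnitude, multiplied on the right by a diagonal matrix of $L$-wise independent signs. Polynomials of degree less than $L$ over a binary field provide such signs from a sample space of size at most $(2d)^L$.

Partition the coordinates into at most $2d/h$ blocks $S$ of size at most $h$. For $\|\theta\|^2\le K$, the inequalities of Khintchine and Minkowski give $|(V\theta)_S|_L\le\sqrt{2LhK/d}$. Set
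$$q=32L\sqrt{hK/d}\le1 .$$
By Markov's inequality, all blocks satisfy $\|(V\theta)_S\|\le q/(8\sqrt L)$, except with probability $de^{-L}$.

\textbf{Step 2: Simulation.} Apply Lemma~\ref{lem:phase} independently to the blocks of $V\theta$, and multiply the resulting vector by $V^T$. The expected number of active blocks is at most $64L\sqrt{Kd/h}$. If more than $n_0=\lceil1280L\sqrt{Kd/h}\rceil$ are active, measure nothing and output $0$. This happens with probability at most $1/20$. The output is therefore within total variation $Cde^{-L}+1/20\le1/4$ of $\N(\theta,I)$.

\textbf{Step 3: Two designs.} In the first design, each active block contributes the two rows given by $\bar a$. This vector has at most $(3Le^L)^{2h}$ possible values. In the second design, each active block is measured completely, and the decoder draws $\bar a$ and computes $\bar s$ itself. There are at most $(d+1)^{n_0}$ possible sets of active blocks. The costs are as follows.
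\begin{center}
\begin{tabular}{lcc}
 & rows & logarithm of the number of matrices\\ \hline
first design & $O(L\sqrt{Kd/h})$ & $O(L^2\sqrt{Kdh})$\\
second design & $O(L\sqrt{Kdh})$ & $O(L^2\sqrt{Kd/h})$
\end{tabular}
\end{center}
Let $h^*=\max\{Kd/M^2,\,M^2/(Kd)\}$, which lies in $[1,d/K]$. Take $h=\max\{1,\lfloor h^*/(1024L^2)\rfloor\}$, so that $h^*/(2048L^2)\le h\le h^*$. Use the first design if $M\le\sqrt{Kd}$, and the second otherwise. In either case there are $O(L^2M)$ rows and at most $\exp(O(L^3Kd/M))$ matrices.

Append the twelve norm estimation rows and apply Theorem~\ref{th:equiv}(a) with $Q=1$ and $\gamma=1/4$. Stacking the required independent copies multiplies both costs by $\tO(1)$.
\end{proof}

\section{Proofs for Section \ref{sec:iso}}

The first lemma is a Gaussian form of the variance drop inequality \cite{MB}. It keeps the tolerance to score error free of powers of $d$. We write $\E_U$ for the average over $(U,\omega)$ and suppress the dependence on $\omega$ in subscripts.

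\begin{lem}\label{lem:drop}
For each $(U,\omega)$, let $f_U(g)$ be a centered square-integrable function of $Ug$. Then
$$\E_g\big(\E_U[\omega f_U]\big)^2\le\E_U\big[\omega\,\E_gf_U^2\big].$$
\end{lem}

\begin{proof}
Let $\Pi_U$ be conditional expectation given $Ug$. Identify the Hermite polynomials of degree $j\ge1$ with symmetric tensors. On this space $\Pi_U$ acts as
$$(U^TU)^{\otimes j}\preceq U^TU\otimes I^{\otimes(j-1)}.$$
Isotropy therefore gives $\E_U[\omega\,\E_g(\Pi_U\psi)^2]\le\E_g\psi^2$ for every centered $\psi$. For $\psi=\E_U[\omega f_U]$, we get
$$\E_g\psi^2=\E_U\big[\omega\,\E_g(f_U\,\Pi_U\psi)\big]\le\big(\E_U[\omega\,\E_gf_U^2]\big)^{1/2}\big(\E_g\psi^2\big)^{1/2},$$
and the claim follows.
\end{proof}

\begin{lem}\label{lem:kacz}
Let $\theta=\theta_0+\theta_1$, and run \eqref{eq:kacz} on $[0,1]$ with no limit on the number of updates. The law of the output is within total variation
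$$\tfrac32\|\theta_1\|+\tfrac12\E(|H^*|-\Lambda)_+$$
of $\N(\theta,I)$. Here $H^*=\sqrt2\,\omega\langle U\theta_0+\sqrt2\tau\xi,\zeta\rangle$, with independent $\xi,\zeta\sim\N(0,I_b)$.
\end{lem}

\begin{proof}
\textbf{Step 1: Reduction to one update.} Let $\mathsf K_t$ be the Markov kernel of an update at time $t$. Let $\lambda_t$ be the law of the process and $\rho_t$ the density of $\N(t\theta,I)$. Define the defect
$$\mathsf R_t=\partial_t\rho_t-\Lambda(\rho_t\mathsf K_t-\rho_t).$$
Conditioning on the time of the last update gives $e^{\Lambda t}\lambda_t=\rho_0+\int_0^t\Lambda e^{\Lambda u}\lambda_u\mathsf K_u\,du$. The densities $\rho_t$ satisfy the same identity with the additional term $\int_0^te^{\Lambda u}\mathsf R_u\,du$. Markov kernels do not increase the variation norm $\|\cdot\|_1$, so Gr\"onwall's inequality gives
\begin{equation}\label{eq:duhamel}
\|\lambda_1-\rho_1\|_1\le\int_0^1\|\mathsf R_t\|_1\,dt .
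\end{equation}

\textbf{Step 2: The law after one update.} Fix $t$ and $(U,\omega)$. We can write $s^\pm=U\theta+\sqrt2\tau\xi^\pm$, where $\xi^\pm$ are independent standard Gaussians. For $v\in\R^d$, define
$$H_v=\frac\omega\kappa\langle Uv+\sqrt2\tau\xi^-,\zeta\rangle,\qquad Y=\sqrt2\,t\tau\xi^++\kappa\zeta,\qquad F^v_U(g)=\E\big[[H_v]_\Lambda\mid Y=Ug\big].$$
The vector $Y$ is standard Gaussian, $\E[\zeta\mid Y]=\kappa Y$, and $\xi^-$ is independent of $(\zeta,Y)$. Hence
\begin{equation}\label{eq:unbiased}
\E[H_v\mid Y=Ug]=\langle Wv,g\rangle .
\end{equation}
Because $[H_\theta]_\Lambda$ is odd in $\zeta$, the triple $(\xi^+,\xi^-,\varsigma\zeta)$ has density $1+[H_\theta]_\Lambda/\Lambda$ with respect to the standard Gaussian law. The update does not change the component of $Z$ in $\ker U$. So if $Z\sim\rho_t$, the updated value of $Z-t\theta$ has density $1+F_U^\theta/\Lambda$ with respect to $\N(0,I)$. Since $\partial_t\rho_t(z)=\rho_t(z)\langle\theta,z-t\theta\rangle$, it follows that
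$$\|\mathsf R_t\|_1=\E_g\big|\langle\theta,g\rangle-\E_UF^\theta_U(g)\big| .$$

\textbf{Step 3: Bounding the defect.} The expression inside the absolute value equals
$$\langle\theta_1,g\rangle+\big(\langle\theta_0,g\rangle-\E_UF_U^{\theta_0}\big)+\E_U\big(F_U^{\theta_0}-F_U^\theta\big).$$
The first term has $L^1$ norm at most $\|\theta_1\|$. By \eqref{eq:unbiased} and isotropy, the second has $L^1$ norm at most $\E(|H_{\theta_0}|-\Lambda)_+$. This is at most $\E(|H^*|-\Lambda)_+$, since $\kappa^2\ge1/2$.

For the third term, let $f_U=(F_U^{\theta_0}-F_U^\theta)/\omega$. It is centered, again by oddness in $\zeta$. Clipping is $1$-Lipschitz, so $\E_gf_U^2\le2\|U\theta_1\|^2$. By Lemma~\ref{lem:drop} and isotropy, the third term has $L^2$ norm at most $\sqrt2\|\theta_1\|$. Insert these bounds in \eqref{eq:duhamel} and divide by two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iso}]
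Condition on $\upsilon$ and write $z_n=x_{n-1}+\sigma_nZ_n$. Each round uses fresh blocks, so $(\hat x,z_n)$ is a Markov chain. Let $\pi_n$ be the law of $(\hat x,\hat x+\sigma_ng)$. Total variation does not increase under Markov kernels. It therefore suffices to add up the errors of the individual rounds, with round $n\ge2$ started from $\pi_{n-1}$.

Under $\pi_{n-1}$, split the normalized residual into
$$\theta_0=\frac{\hat x-D_{\sigma_{n-1}}(z_{n-1})}{\sigma_n},\qquad\theta_1=\frac{(D_{\sigma_{n-1}}-\tD_{\sigma_{n-1}})(z_{n-1})}{\sigma_n}.$$
Then $\E\|\theta_1\|\le2\sqrt{\ell(\sigma_{n-1})}$. Jensen's inequality, the coherence condition and Lemma~\ref{lem:den} give $|W\theta_0|_L\lesssim\Gamma\sqrt{k'}$. In the first round, take $\theta_0=\hat x/\sigma_1$ and $\theta_1=0$. The same bound holds there, because $\|W\theta_0\|\le\bar\omega R/\sigma_1\le2\sqrt{k'}$.

In every round $\tau\le\nu\sqrt{k'}/\epsilon\le1/2$. The Gaussian moment bound and the choice of $\Lambda$ give
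$$|H^*|_L\le\sqrt{2L}\,\big(|W\theta_0|_L+\tau\bar\omega\sqrt{2bL}\big)\le\Lambda/e .$$
Consequently $\E(|H^*|-\Lambda)_+\le\Lambda^{1-L}\,\E|H^*|^L\le\Lambda e^{-L}$. The Poisson process has more than $2\Lambda$ points with probability at most $e^{-\Lambda/3}\le e^{-L}$. By Lemma~\ref{lem:kacz}, the law of $(\hat x,z_T)$ is within total variation
$$T(\Lambda/2+1)e^{-L}+3\sum_{n<T}\sqrt{\ell(\sigma_n)}$$
of $\pi_T$.

Under $\pi_T$, Lemma~\ref{lem:den} and Markov's inequality show that $\|\tD_{\sigma_T}(z_T)-\hat x\|\le C\epsilon$, except with probability $e^{-L}+\sqrt{\ell(\sigma_T)}$. Finally, average over $\upsilon$. By \eqref{eq:shift} and the Cauchy--Schwarz inequality,
$$3\,\E\sum_{n\le T}\sqrt{\ell(\sigma_n)}\le3\sqrt{1.5\,T\Loss}\le4\sqrt{T\Loss}.$$
The remaining terms sum to at most $T\Lambda e^{-L}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dict}]
Theorem~\ref{th:iso} applies with $\Lambda=\tO(\sqrt{kd/b})$, and it uses at most $2T\Lambda b=\tO(\sqrt{kdb})$ scalar measurements.

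For the converse, let $\mathcal F$ consist of the spans of $\lfloor m/b\rfloor$ blocks. Then $B\le(m/b)\log J$, so Theorem~\ref{th:lower} applies. It remains to check that its prior has the stated coherence with probability at least $1/2$.

As in Proposition~\ref{prop:benign}, couple the atoms to independent Gaussians. Except with probability $e^{-c_1d}$, the coupling succeeds and distinct atoms are at distance at least $r$. For Gaussian $v\sim\N(0,r^2I/d)$ we have $|Wv|_{2L}\le r\sqrt{2Ld/b}$. By Markov's inequality, the corresponding moment under $p$ is at most twice this value, except with probability $2^{-2L}$. On these events, replicas satisfy
$$\|W(x-x')\|\le\big(\|Wx\|+\|Wx'\|\big)\,\|x-x'\|/r .$$
The Cauchy--Schwarz inequality then gives $|W(x-x')|_L\le4\sqrt{2Ld/b}\;|x-x'|_{2L}$. Conditioning on these events and on the loss bound increases the success probability of any algorithm by at most a constant factor. Hence each algorithm succeeds with probability at most $Ce^{-ck}$ on some instance with the required properties.
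\end{proof}

\end{document}
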